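# ROUND COMPLEXITY OF LEARNING NONPARAMETRIC DIRECTED ACYCLIC GRAPHS BY REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Layer-based methods learn a directed acyclic graph (DAG) in rounds. Each round fits regressions in parallel and reads off their residual variances and gradient norms. For a DAG with $p$ nodes and at most $T$ topological layers, the method of Deng, He and Lv (2025) determines the layers in $T-2$ rounds. This paper asks how far that number can be reduced. An algorithm may regress any node on any set of nodes, and it sees only the population summaries of these regressions, up to an arbitrarily small fixed error. For $4\le T\le p/2$, we show that $T-3$ rounds are necessary unless the number of predictor sets is exponential in $p/T$. Under the same restriction, the optimal number of rounds is exactly $T-2$ when only variances are available. It is exactly $\lceil (T-2)/2\rceil$ when error-free independence tests are added. The results concern additive noise models with polynomial mechanisms of unrestricted degree, bounded noise, a constant variance gap and a constant gradient signal.

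**Key words and phrases:** Adaptivity, additive noise model, learning gradients, lower bound, secret sharing, topological layer.

## 1. Introduction

Directed acyclic graph (DAG) models describe directional dependence among variables. When the dependence is nonlinear, they are often learned through a sequence of nonparametric regressions. Regressions that do not depend on each other's outcomes can be fitted at the same time. The number of successive rounds is therefore the part of the cost that parallel computing does not remove.

Regression-based methods fall into two main classes. The first class compares residual variances. It was developed for linear models (Ghoshal and Honorio, 2018; Chen, Drton and Wang, 2019) and extended to nonlinear ones by Park (2020) and by Gao, Ding and Aragam (2020), who recover a whole topological layer at a time. The second class removes sinks, which are detected by testing whether a residual is independent of the predictors. It includes RESIT (Peters et al., 2014) and the layered method of Zhao, He and Wang (2022) for linear non-Gaussian models.

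Recently, Deng, He and Lv (2025) combined residual variances with the gradients of kernel ridge regression. They allow the noise variance to change across layers, and obtain the edges from the same fits that give the layers. Their algorithm spends one round on each layer, and it regresses only on the layers found so far. It is natural to hope that other predictor sets would give a shortcut. For example, the gradient of a single regression on all other nodes reveals every parent of a sink.

Existing lower bounds do not address this possibility. They concern the sample size (Gao, Tai and Aragam, 2022), the total number of conditional independence tests (Franquesa Monés, Zhang and Uhler, 2026), or rounds of interventions (Choo and Shiragur, 2023). We are not aware of an earlier lower bound on rounds of observational regressions.

This paper shows that there is essentially no shortcut. We work in a subclass of the models of Deng, He and Lv (2025), with $p$ nodes and at most $T$ layers, and consider algorithms that see the model only through regression summaries. Suppose that $4\le T\le p/2$, that fewer than $2^{\lfloor p/(2T)\rfloor-1}$ predictor sets are used, and that the layers must be found with probability above $1/2$. The number of rounds is then as follows.

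| Information returned by a regression | Necessary | Sufficient |
|---|---|---|
| Residual variance | $T-2$ | $T-2$ |
| Residual variance and gradient norms | $T-3$ | $T-2$ |
| Both, with exact independence tests | $\lceil (T-2)/2\rceil$ | $\lceil (T-2)/2\rceil$ |

Thus, with the information that it uses, their layer reconstruction can be shortened by at most one round. Independence tests halve the number of rounds, and can do no more.

The main technical contribution is a construction of additive noise models in which the residual variances and gradient norms of *all* regressions are controlled simultaneously. It is in the spirit of Cover and Van Campenhout (1977), who showed that any monotone ordering of feature subsets by Bayes error can occur. We borrow secret sharing for general access structures (Ito, Saito and Nishizeki, 1989; Benaloh and Leichter, 1990) and the hidden random partitions used in parallel lower bounds (Karp, Upfal and Wigderson, 1988; Balkanski and Singer, 2018). The new difficulties are that the model has no unobserved dealer and that every edge must carry a strong gradient.

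Section 2 defines the models and the algorithms. Section 3 gives the upper bounds, and Section 4 states the lower bounds. Section 5 constructs the hard examples, and Section 6 discusses the scope of the results. The proofs are collected in the Supplementary Material at the end.

## 2. Learning Nonparametric DAG by Regression

Let $\mathcal G$ be a DAG on a set $V$ of $p$ nodes, with parent sets $\mathrm{pa}_j$ and child sets $\mathrm{ch}_j$. We consider the additive noise model
$$x_j=f_j(\mathbf x_{\mathrm{pa}_j})+n_j,\qquad j\in V,$$
where the $n_j$ are independent with variances $\sigma_j^2$, and all variables are centered. For $S\subset V\setminus\{j\}$ and $k\in S$, let $m_{j,S}(\mathbf x_S)=E(x_j\mid \mathbf x_S)$ and define
$$v(j,S)=E\{x_j-m_{j,S}(\mathbf x_S)\}^2,\qquad g(j,S,k)=E\{\partial_k m_{j,S}(\mathbf x_S)\}^2 .$$
Throughout, $\subset$ allows equality.

### 2.1. Topological layers and the model class

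The layer $A_t$ consists of the nodes whose longest path from a root has $t$ edges. Write $S_t=A_0\cup\dots\cup A_{t-1}$, with $S_0=\emptyset$.

**Assumption 1.** *Each $f_j$ is a polynomial. The density $q_j$ of $n_j$ is positive exactly on a bounded open interval, and $\sqrt{q_j}$ is continuously differentiable on $\mathbb R$.*

**Assumption 2.** *Nodes in the same layer have the same noise variance. If $j\in A_t$ and $k\notin S_{t+1}$, then $v(k,S_t)\ge\sigma_j^2+1/2$. If $k\in\mathrm{pa}_j$, then $E(\partial_kf_j)^2\ge1/2$.*

Let $\mathcal M(p,T)$ be the class of models with $p$ nodes and at most $T$ layers that satisfy both assumptions. Assumption 1 makes $m_{j,S}$ continuously differentiable wherever $\mathbf x_S$ has positive density, and makes $g$ finite; see (S.2) below.

These models satisfy Assumptions 1–4 of Deng, He and Lv (2025). Their variance condition holds with any $M_{\max}<1/2$, and their gradient condition holds for all large sample sizes. Each $m_{j,S_t}$ is a polynomial, so their two kernel conditions hold for a centered polynomial kernel of sufficiently high degree.

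### 2.2. Regression oracles and rounds

A *query* is a pair $(j,S)$ with $j\notin S$, and $S$ is its *predictor set*. An *oracle* assigns an answer to every query. We distinguish three types.

- **Type V** returns $v(j,S)$.
- **Type G** also returns $g(j,S,k)$ for every $k\in S$.
- **Type I** also reports whether $x_j-m_{j,S}(\mathbf x_S)$ is independent of $\mathbf x_S$ and, for every $k\in S$, whether $x_j$ and $x_k$ are independent given $\mathbf x_{S\setminus\{k\}}$.

As in the statistical query model (Kearns, 1998), an oracle is *$\tau$-accurate* if its numerical answers have error at most $\tau$. The independence reports are exact.

An algorithm knows $p$, $T$ and $\tau$, and receives the answers for $S=\emptyset$ at no cost. In each *round* it submits a batch of queries, chosen from the earlier answers. It may use randomization and unlimited computation. At the population level, the layer step of Gao, Ding and Aragam (2020) has type V, the method of Deng, He and Lv (2025) has type G, and sink removal by residual independence has type I.

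## 3. Two-Sided Learning Algorithm

A type I oracle allows the graph to be reconstructed from both ends, because of the following fact.

**Lemma 1.** *In a model from $\mathcal M(p,T)$, the residual of $x_j$ on all other variables is independent of them if and only if $j$ is a sink.*

The proof examines extreme values of the support, as Peters, Janzing and Schölkopf (2011) do for discrete models. Algorithm 1 runs the top-down step of Deng, He and Lv (2025) alongside sink removal in the style of RESIT. Hats denote the answers of the oracle, and a step with no nodes left is skipped.

**Algorithm 1.**

1. Let $A_0=\{j:\hat v(j,\emptyset)<\min_k\hat v(k,\emptyset)+1/4\}$, $W=V$ and $R=\lceil (T-2)/2\rceil$.
2. For $t=1,\dots,R$, perform both steps in one round.
   - (a) Query $(j,S_t)$ for all $j\notin S_t$. Let $A_t=\{j\notin S_t:\hat v(j,S_t)<\min_{k\notin S_t}\hat v(k,S_t)+1/4\}$.
   - (b) Query $(j,W\setminus\{j\})$ for all $j\in W$. For each $j$ with an independent residual, record $\mathrm{pa}_j=\{k:\hat g(j,W\setminus\{j\},k)>1/4\}$. Remove these nodes from $W$.
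3. Assign the nodes of $W\setminus S_{R+1}$ to layer $R+1$. Compute the layers of the removed nodes from their parents.

**Theorem 1.** *Let $T\ge 4$ and $\tau<1/8$, and consider any model in $\mathcal M(p,T)$ with a $\tau$-accurate oracle. With type V, repeating step 2(a) determines the layers in $T-2$ rounds, using one predictor set per round. With type I, Algorithm 1 determines them in $\lceil (T-2)/2\rceil$ rounds, using at most $p+1$ predictor sets per round.*

Once the layers are known, one further round of type G gives all edges. Indeed, for $j\in A_t$, the value $g(j,S_t,k)$ is at least $1/2$ if $k$ is a parent and is zero otherwise.

## 4. Lower Bounds

Define
$$R_{\mathrm V}=T-2,\qquad R_{\mathrm G}=T-3,\qquad R_{\mathrm I}=\lceil (T-2)/2\rceil .$$

**Theorem 2.** *Let $4\le T\le p/2$, $w=\lfloor p/(2T)\rfloor$ and $\tau>0$. Suppose that an algorithm of type V, G or I uses at most $B$ distinct predictor sets and fewer than $R_{\mathrm V}$, $R_{\mathrm G}$ or $R_{\mathrm I}$ rounds, respectively. Then there are a model in $\mathcal M(p,T)$ and a $\tau$-accurate oracle for which*
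$$P(\text{the algorithm returns the correct layers})\le (B+1)\,2^{-w}.$$
*For types V and I, the model has equal noise variances. For type G, the same bound holds for the task of returning only the set of sinks.*

Theorems 1 and 2 give the table in Section 1. The oracle need not be adversarial. In the hard examples, all true summaries are arbitrarily close to integers, and it suffices to round them to any prescribed number of decimal places.

The last statement bears on the bottom-up variant that Deng, He and Lv (2025) suggest under a different variance assumption. Under their present assumption, even the first step of such a variant would need $T-3$ rounds or exponentially many predictor sets.

**Corollary 1.** *Let $\tau>0$. Suppose that a type G algorithm uses at most $B$ predictor sets and finds the layers with probability above $1/2$, for every model in $\mathcal M(p,T)$ and every $\tau$-accurate oracle. Then its worst-case number of rounds is at least*
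$$\min\Big\{T,\ \Big\lfloor \frac{p}{2\lceil\log_2(B+1)\rceil+2}\Big\rfloor\Big\}-3 .$$

This follows by applying Theorem 2 with $T$ replaced by the displayed minimum, the claim being trivial if that minimum is below 4. In particular, polynomially many regressions require $\Omega(p/\log p)$ rounds when the number of layers is unrestricted.

The exponent $p/T$ in Theorem 2 is optimal up to a factor of order $\log T$. Given $S_t$, an algorithm can query in one round all sets obtained by adding at most $k$ nodes to it. This allows step 2(a) to be repeated until more than $k$ new nodes are placed or none remain. Taking $k=\lceil 4p/T\rceil$ gives at most $\lceil T/4\rceil$ rounds, with $B\le p(ep/k)^k=\exp\{O(pT^{-1}\log T)\}$.

## 5. Hard Examples

### 5.1. Models with prescribed regression summaries

Let $\mathcal G$ be a DAG in which a node $0$ is a parent of all other nodes. A *sign system* on $\mathcal G$ consists of the following objects.

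- Each node $l$ *owns* a vector $a_l$ of fair signs. All these signs are independent, and the vectors have a common length.
- Each node $l$ *receives* a sign vector $b_l$, which is a function of $(a_k)_{k\in\mathrm{pa}_l}$.
- Each node has integer-valued functions $c_l=c_l(b_l)$ and $e_l=e_l(a_l)$, with $c_0=0$.

The *view* of a set $S$ is $(a_l,b_l)_{l\in S}$. Put
$$v^\circ(j,S)=E\,\mathrm{Var}(c_j+e_j\mid\text{view of }S).$$
Call two distinct nodes *twins* if they have the same parents and the same children. Say that $S$ is *aligned* with $j$ if $\mathrm{pa}_j\subset S$ and $S\cap\mathrm{ch}_j=\emptyset$. Let $g^\circ(j,S,k)=1$ if $j$ and $k$ are adjacent, or if they are twins and $S$ is not aligned with $j$. Otherwise let $g^\circ(j,S,k)=0$.

**Theorem 3.** *For every such sign system and every $\tau>0$, there is a model on $\mathcal G$ satisfying Assumption 1 such that, for all queries $(j,S)$ and all $k\in S$:*

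*(a) $|v(j,S)-1-v^\circ(j,S)|\le\tau$;*

*(b) $|g(j,S,k)-g^\circ(j,S,k)|\le\tau$;*

*(c) if $S\ne\emptyset$ is not aligned with $j$, then the residual is not independent of $\mathbf x_S$.*

*Nodes other than $0$ with the same function $e_l$ have the same noise distribution. If all $e_l$ vanish, then all noise variances are equal.*

The gradient norms thus follow a fixed graphical pattern, while the variances are set by the sign system. The next lemma supplies the sign systems that we need.

**Lemma 2.** *For each $j\neq0$, let $U_j\subset\mathrm{pa}_j$ be nonempty, and let $F_j$ be a nondecreasing $\{0,1\}$-valued function on the subsets of $V\setminus\{j\}$. Suppose that $U_j$ is a minimal set on which $F_j=1$, and that $U_j\subset\mathrm{pa}_l$ whenever $l\notin U_j$ lies in another such minimal set. Then owned and received signs can be chosen so that each $j\ne 0$ receives a fair sign $s_j$ with the following property. The view of $S\not\ni j$ determines $s_j$ if $F_j(S)=1$, and is independent of $s_j$ otherwise.*

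### 5.2. Two families of graphs

In both examples we apply Theorem 3 with $\tau<1/8$, and let the oracle return the integers $1+v^\circ$ and $g^\circ$. The root layer is $A_0=\{0\}$, and the answers for the response $j=0$ do not depend on the other layers.

**Example 1.** Partition $V\setminus\{0\}$ into nonempty layers $A_1,\dots,A_{T-1}$, and let $\mathrm{pa}_j=S_t$ for $j\in A_t$. Call $S$ *large* if it contains more than half of $V\setminus\{0\}$, and *small* otherwise. For $j\in A_t$, apply Lemma 2 with $U_j=S_t$ and
$$F_j(S)=1\{S\supset S_t,\ \text{or } S\text{ is large and }S\not\subset S_t\}.$$
Take $c_j=2s_j$ and $e_j=0$, so that $1+v^\circ(j,S)=5-4F_j(S)$. The noise variances are equal and within $\tau$ of 1, while $v(k,S_t)\ge 5-\tau$ for $k\notin S_{t+1}$. Together with Theorem 3(b), this gives Assumption 2.

Here $S$ is aligned with $j\in A_t$ exactly when $S_t\subset S\subset S_{t+1}$. In that case the residual is $n_j$, which is independent of $\mathbf x_S$, and $x_j$ is conditionally independent of each twin in $S$. In every other case $g(j,S,k)>0$, which rules out conditional independence. By Theorem 3(c), the whole type I answer is therefore determined by $S$, $S_t$ and $S_{t+1}$.

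For $S\neq\emptyset$, the *default answer* has variance 1 if $S$ is large and 5 if $S$ is small, has all gradient norms equal to 1, and reports no independence. The oracle gives this answer for $j\in A_t$, $t\ge1$, unless
$$S\text{ is small and }S\supset S_t,\qquad\text{or}\qquad S\text{ is large and }S\subset S_{t+1}.\tag{5.1}$$

In Example 1, the gradients expose the last layer. The next example prevents this by giving each sink a non-sink that imitates it.

**Example 2.** Fix nodes $0$ and $*$, and $w=\lfloor p/(2T)\rfloor$ disjoint pairs of other nodes, called *guards*. The two guards in a pair are *mates*. The remaining nodes form a set $C$, with $|C|\ge2(T-4)w$. The layers are as follows.

- $A_1,\dots,A_{T-4}$ are disjoint subsets of $C$ of size $w$.
- $A_{T-3}$ contains one guard from each pair.
- $A_{T-2}$ contains $*$ and the rest of $C$.
- $A_{T-1}$ contains the other guards.

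For $j\in A_t$ with $1\le t\le T-2$, let $\mathrm{pa}_j=U_j=S_t$. For $j\in A_{T-1}$ with mate $j'$, let
$$\mathrm{pa}_j=C\cup\{0,*,j'\},\qquad U_j=S_{T-3}\cup\{j'\}.$$
Now call $S$ *large* if $|S\cap C|>|C|/2$, and *small* otherwise. Put
$$F_j(S)=1\{S\supset U_j\text{ or }S\text{ is large}\}.$$
Every $U_j$ is small, and every node of $C\setminus U_j$ has all of $U_j$ as parents. Hence Lemma 2 applies.

Take $c_j=2s_j$ and $e_j=0$, with two modifications that use fresh signs. For $j\in A_{T-3}$, let $e_j$ be the last sign owned by $j$, and let $*$ receive it. For $j\in A_{T-1}$, let $j$ receive a sign owned by $*$ and reserved for $j$, and add this sign to $c_j$. In both cases, a set $S\not\ni j$ knows the extra sign if $*\in S$ and has no information about it otherwise. Therefore
$$1+v^\circ(j,S)=5-4F_j(S)+1\{j\text{ is a guard and }*\notin S\}.$$

Up to $\tau$, the noise variance is 2 in $A_{T-3}$ and 1 elsewhere, and it is constant within layers. For $k\notin S_{t+1}$, we have $v(k,S_t)\ge5-\tau$ if $t\le T-3$, and $v(k,S_t)\ge2-\tau$ if $t=T-2$. Together with Theorem 3(b), this gives Assumption 2.

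Guards from different pairs are neither adjacent nor twins. Any other two nodes are adjacent or twins. The *default answer* replaces $F_j(S)$ by $1\{S\text{ is large}\}$, and has gradient norm 0 between guards from different pairs and 1 otherwise. It does not depend on the layers. The type G oracle gives this answer for $j\ne0$ unless
$$S\text{ is small and }S\supset U_j,\qquad\text{or}\qquad j\text{ is not a guard and }S\text{ is aligned with }j.\tag{5.2}$$

## 6. Discussion

A variance gap and a gradient signal make the layers recoverable one after another. In the worst case, they do not allow layers to be skipped on the basis of variances and gradient norms. Residual independence allows progress from both ends, but only by one layer per round at each end.

The lower bounds are oracle bounds. They do not cover procedures that use the raw data in other ways, such as regression on transformed variables or score matching. The hard graphs are dense, and we do not bound the degrees or kernel norms of their mechanisms in terms of $p$ and $\tau$. Fewer rounds may suffice under sparsity or quantitative smoothness.

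Two questions remain for type G. We do not know whether the optimum is $T-3$ or $T-2$. In addition, Example 2 uses the unequal variances that Deng, He and Lv (2025) permit. With equal variances, our results only place the optimum between $\lceil (T-2)/2\rceil$ and $T-2$.

## Supplementary Material

### S1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If $j$ is a sink, its residual is $n_j$, which is independent of the other variables.

Conversely, suppose that the residual is independent of $\mathbf x_{-j}$. Let $I(\mathbf x_{-j})$ be the open set of values $x_j$ at which the joint density is positive. The conditional laws of $x_j$ are translates of one law. Hence $I(\mathbf x_{-j})$ has the same Lebesgue measure $\ell>0$ for almost every $\mathbf x_{-j}$ at which it is nonempty.

Suppose that $j$ has a child. Fix a causal ordering, let $k$ be the last child of $j$, and let $q_k$ be positive on $(\alpha,\beta)$. Let $\mathbf z$ collect the coordinates preceding $k$, other than $x_j$. Let $J(\mathbf z)$ be the bounded open set of $x_j$ at which the density of $(\mathbf z,x_j)$ is positive. Since $\partial_jf_k$ is a nonzero polynomial, there is a nonempty open set of $\mathbf z$ for which $J(\mathbf z)\neq\emptyset$ and $f_k(\mathbf z,\cdot)$ is not constant.

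Fix such a $\mathbf z$. Let $s$ be the supremum of $f_k(\mathbf z,\cdot)$ over $J(\mathbf z)$, and put $x_k=s+\beta-\epsilon$, where $0<\epsilon<\beta-\alpha$. The density of $(\mathbf z,x_j,x_k)$ is positive exactly on
$$\{x_j\in J(\mathbf z):f_k(\mathbf z,x_j)>s-\epsilon\}.$$
This set is nonempty. Its measure tends to zero with $\epsilon$, because a nonconstant polynomial takes the value $s$ only finitely often.

The density factors of the nodes after $k$ do not involve $x_j$, and they are positive on a nonempty open set of later coordinates. By Fubini's theorem, $0<|I(\mathbf x_{-j})|<\ell$ on a set of positive measure. This is a contradiction. ∎

**Proof of Theorem 1.** For $j\in A_t$ we have $v(j,S_t)=\sigma_j^2$. Thus the reported value exceeds the reported minimum by at most $2\tau<1/4$ for a node in $A_t$, and by at least $1/2-2\tau>1/4$ for a later node. Steps 1 and 2(a) are therefore correct. After $T-2$ repetitions of step 2(a), all remaining nodes lie in $A_{T-1}$.

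In step 2(b), $W$ is closed under taking parents, so $\mathbf x_W$ satisfies both assumptions. By Lemma 1, exactly its sinks are removed. The regression function of a sink is $f_j$, so its parents are recorded correctly.

After $R$ rounds, every node of $W$ starts a directed path with $R$ edges. Its layer index is therefore at most $T-1-R\le R+1$. This justifies step 3. ∎

### S2. Proof of Lemma 2

We use disjoint collections of owned signs for different $j$, so it suffices to treat one $j$. Write $U=U_j$. A *coin* is a product of fresh signs, one owned by each node of $U$. Any node whose parents include $U$ can compute every coin. Let $s_j$ be a coin.

For each minimal set $M\ne U$ with $F_j(M)=1$, choose $l_M\in M\setminus U$. This is possible because $U$ is minimal. Give each $l\in M$ a share $z_{M,l}$ as follows.

- If $l\in U$, the share is a fresh sign owned by $l$.
- If $l\notin U$ and $l\ne l_M$, the share is a fresh coin received by $l$.
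- The node $l_M$ receives $s_j\prod_{l\in M\setminus\{l_M\}}z_{M,l}$.

Every received share is a function of signs owned by $U$, so the hypothesis on the parents makes this admissible. Pad the vectors to a common length with unused signs.

If $F_j(S)=1$, then $S$ contains $U$ or some $M$, and its view determines $s_j$.

If $F_j(S)=0$, then $S$ omits a node of $U$. Conditional on the factors of the coins that are owned by $S$, the coins and the owned shares are therefore independent fair signs. Given also $s_j$, the vectors $(z_{M,l})_{l\in M}$ are independent across $M$, and each is uniform subject to having product $s_j$. Since $S$ omits a node of every $M$, the shares that it sees are independent fair signs for either value of $s_j$. ∎

### S3. Proof of Theorem 3

We construct several models with the same noise terms, called *regimes*, and let the root choose among them. One regime has probability close to one and determines the variances. The others are rare and determine the gradient norms.

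**Step 1: the noise.** Append to each $a_l$ a sign $\eta_l$ that the sign system does not use. Fix a small $\epsilon>0$. Choose numbers $\rho(a)\in(1,1+\epsilon)$ and $\chi(b)\in(0,\epsilon)$, indexed by sign vectors, that together with 1 are linearly independent over the rationals.

Let $\phi(u)\propto\exp\{-1/(1-u^2)\}$ on $(-1,1)$, and put $I_\phi=\int\phi'^2/\phi<\infty$. With new independent fair signs $\zeta_l$ and variables $u_l\sim\phi$, define
$$n_l=e_l+\zeta_l\rho(a_l)+\delta u_l,\qquad \bar\rho=E\rho(a_l).$$

For integers $i$ in a bounded range, the numbers $i+\zeta\rho(a)$ and $i+\zeta\rho(a)+\chi(b)$ are distinct for distinct arguments. Take $\delta$ so small that they are more than $10\delta$ apart. The arguments are then locally constant functions of any observation within $4\delta$ of such a number. In particular, $n_l$ determines $a_l$ and $\zeta_l$, and $u_l$ is a locally affine function of $n_l$ with slope $1/\delta$. The density $q_l$ has a smooth square root and Fisher information $I_\phi/\delta^2$. Constants in $O(\cdot)$ below do not depend on $\delta$.

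We repeatedly use the following bound. Let $y=D+n_l$, where $(D,Z)$ is independent of $n_l$ and $|Z|\le1$. Differentiating Bayes' formula gives $\partial_yE(Z\mid y)=\mathrm{Cov}\{Z,(q_l'/q_l)(n_l)\mid y\}$. By the Cauchy–Schwarz inequality,
$$E\{\partial_yE(Z\mid y)\}^2\le I_\phi/\delta^2.\tag{S.1}$$

We also write
$$\mu(z,h)=\frac{\phi(z-h)-\phi(z+h)}{\phi(z-h)+\phi(z+h)}$$
for the conditional mean of a fair sign $\zeta$ given $z=u+\zeta h$, where $u\sim\phi$. Under this law of $z$, put $J_0=E\{\partial_z\mu(z,1/2)\}^2$ and $J_1(h)=E\{\partial_h\mu(z,h)\}^2$. Both are at most $I_\phi$, by the same covariance argument.

The function $\mu(\cdot,1/2)$ passes smoothly from $-1$ to $1$ on $(-3/2,3/2)$, so $J_0>0$. Moreover, $\mu(z,0)=0\ne\mu(z,1/2)$ for $z$ slightly below $1/2$, so $\int_{-1/2}^{1/2}J_1(h)\,dh>0$.

**Step 2: the main and null regimes.** Each regime has the form $y_l=f_l+n_l$, with $f_0=0$. In the *main regime*, $f_l=c_l+\chi(b_l)$ for $l\neq0$. Then $y_l$ is equivalent to $(a_l,b_l,\zeta_l,u_l)$, and $f_l$ is a locally constant function of $\mathbf y_{\mathrm{pa}_l}$.

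The regression of $y_j$ on $\mathbf y_S$ depends only on the view of $S$, so all gradient norms vanish. Moreover, $|y_j-(c_j+e_j+\zeta_j)|\le2\epsilon+\delta$. The residual standard deviation therefore differs from $\{1+v^\circ(j,S)\}^{1/2}$ by at most $2\epsilon+\delta$.

In the *null regime*, all $f_l$ vanish. All gradient norms are zero, and the residual variance of $y_j$ is $\mathrm{Var}(n_j)$.

**Step 3: the gradient regimes.** Each of the following regimes is attached to an ordered pair $(j,k)$. It has a family of *active* sets $S\ni k$ on which $g(j,S,k)$ takes one common value $\Gamma$, of order at least $\delta^{-2}$. We verify that every other gradient norm, for every response and every predictor set, is $O(\delta^2\Gamma)$. Mechanisms that are not mentioned are zero, responses that are not mentioned have constant regression functions, and additive constants are omitted.

*(i) For $k\in\mathrm{pa}_j$, set $f_j=u_k$.* The regression of $y_j$ is $u_k$ if $k\in S$, and is constant otherwise. All $S\ni k$ are active, with $\Gamma=\delta^{-2}$. The regression of $y_k$ is $\delta E(u_k\mid y_j)$ if $j\in S$, and is constant otherwise. Its gradient norm is $O(1)$ by (S.1).

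*(ii) For $k\in\mathrm{ch}_j$, set $f_k=\delta\zeta_j/2$.* The regression of $y_j$ is $\bar\rho\,\mu(u_k+\zeta_j/2,1/2)$ if $k\in S$, and is constant otherwise. All $S\ni k$ are active, with $\Gamma=\bar\rho^2J_0\delta^{-2}$. The regression of $y_k$ is locally constant.

*(iii) For twins $j,k$, let $\eta=\prod_{l\in\mathrm{pa}_j}\eta_l$ and set*
$$f_j=\eta,\qquad f_k=\delta\eta/2,\qquad f_i=2\delta\eta\quad(i\in\mathrm{ch}_j).$$
The children read $\eta$ from $y_j$. If $S$ contains $j$, a child of $j$, or all parents of $j$, then $\eta$ is a locally constant function of $\mathbf y_S$. Otherwise, $E(\eta\mid\mathbf y_S)$ equals $\mu(u_k+\eta/2,1/2)$ if $k\in S$, and is zero if $k\notin S$.

The regression of $y_j$ is $E(\eta\mid\mathbf y_S)$. Thus $S\ni k$ is active when $\mathrm{pa}_j\not\subset S$ and $S\cap\mathrm{ch}_j=\emptyset$, with $\Gamma=J_0\delta^{-2}$. The regressions of $y_k$ and of the children are $O(\delta)$ multiples of $E(\eta\mid\mathbf y_S)$. A parent $l$ has a constant regression because $E(n_l\mid\eta_l)$ is constant.

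*(iv) For twins $j,k$ and each $i\in\mathrm{ch}_j$, let $h(u)=\sin(u/\delta)/2$ and set*
$$f_i=\delta\zeta_jh(u_k),\qquad f_{i'}=2\delta\zeta_j\quad(i'\in\mathrm{ch}_j,\ i'<i).$$
Here $<$ is any fixed order on the nodes. The regression of $y_j$ is $\bar\rho Z_S$, where $Z_S=E(\zeta_j\mid\mathbf y_S)$. The function $Z_S$ is locally constant unless $j\notin S$ and $i$ is the first element of $S\cap\mathrm{ch}_j$.

In that case, $Z_S$ depends only on $y_i$ and, if $k\in S$, on $y_k$. Its mean squared derivative in $y_i$ is $O(\delta^{-2})$ by (S.1), applied conditionally on $u_k$ if $k\in S$. If $k\in S$, then $Z_S=\mu(z,h(u_k))$, where $z=u_i+\zeta_jh(u_k)$ is read from $y_i$. These are the active sets, and
$$\Gamma=\bar\rho^2\delta^{-2}E\{h'(u_k)^2J_1(h(u_k))\}\asymp\delta^{-4}.$$
For the last relation, note that $\delta^2h'(u)^2J_1(h(u))$ is a bounded nonnegative periodic function of $u/\delta$ with positive mean, and that $\phi$ is bounded below on $[-1/2,1/2]$.

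Three kinds of responses remain.

- The regression of $y_{i'}$ is $2\delta Z_S$, with gradient norms $O(\delta^{-2})$.
- The regression of $y_i$ is $\delta Z_SE\{h(u_k)\mid\mathbf y_S\}$. Here $Z_S$ is locally constant because $i\notin S$, so the gradient norms are $O(\delta^{-2})$.
- The regression of $y_k$ is $\delta E(u_k\mid\mathbf y_S)$. Its gradient norms are $O(1)$ by (S.1), applied conditionally on $\zeta_j$ if $S$ contains $j$ or some $i'$.

For twins $j,k$, a set $S\ni k$ is active in exactly one regime of kind (iii) or (iv) if it is not aligned with $j$, and in none if it is aligned. Hence the number of regimes in which $(j,S,k)$ is active always equals $g^\circ(j,S,k)$.

**Step 4: mixing.** Number the regimes, with the main regime numbered 0. Let an independent index $\xi$ select each gradient regime with probability $1/\Gamma$, the null regime with probability $\delta$, and the main regime otherwise. The number of regimes does not depend on $\delta$, so $P(\xi=0)\to1$ as $\delta\to0$.

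Choose $K$, independent of $\delta$, with $|y_l|\le K$ in every regime. Put
$$x_l=4K\xi+y_l^{(\xi)}.$$
Each coordinate determines $\xi$ as a locally constant function. Since 0 is a parent of all other nodes, this is an additive noise model on $\mathcal G$, with root noise $4K\xi+n_0$. Its mechanisms are smooth near the support, and we extend them to smooth functions with compact support.

For $S\ne\emptyset$, both $v$ and $g$ are the weighted averages of their values in the regimes. Thus $g=g^\circ+O(\delta^2)$. Since all variables are bounded, $v$ differs from its value in the main regime by $o(1)$, and this holds for $S=\emptyset$ too. Choosing first $\epsilon$ and then $\delta$ small gives (a) and (b) with arbitrarily small error.

Now let $S\ne\emptyset$ not be aligned with $j$. If $S$ omits a parent $k$, the residual variance in regime (i) for $(j,k)$ exceeds that in the null regime. If $S$ contains a child $k$, the residual variance in regime (ii) for $(j,k)$ is below that in the null regime. In either case, the squared residual has nonzero covariance with a bounded function $H(\mathbf x_S)$, namely a suitable function of $\xi$. This gives (c).

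**Step 5: Assumption 1.** Let $\omega\ge0$ be smooth and positive exactly on a bounded open interval containing all noise supports. Replace each $\sqrt{q_l}$, including that of the root, by $\sqrt{q_l}+\theta\omega$, normalized in $L^2$. Replace each mechanism by a polynomial in the parents that is within $\theta$ of it in $C^1$ on a large fixed cube.

By induction along a causal ordering, the new model is supported inside that cube for small $\theta$. The square root $\psi_\theta$ of its joint density therefore converges to $\psi_0$ uniformly, together with its first derivatives.

Let $P_\theta(\mathbf x_S)=\int\psi_\theta^2\,d\mathbf x_{S^c}$, and let $m_\theta$ be the regression function. Where $P_\theta>0$,
$$\partial_km_\theta=\frac2{P_\theta}\int(x_j-m_\theta)\psi_\theta\,\partial_k\psi_\theta\,d\mathbf x_{S^c},\qquad
(\partial_km_\theta)^2P_\theta\le K'\int(\partial_k\psi_\theta)^2d\mathbf x_{S^c},\tag{S.2}$$
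where $K'$ depends only on the cube. Set $(\partial_km_\theta)^2P_\theta=0$ where $P_\theta=0$.

At points with $P_0>0$, both $m_\theta$ and $\partial_km_\theta$ converge. At points with $P_0=0$, the smooth nonnegative function $\psi_0$ vanishes on the whole fiber. Its derivatives vanish there too, so the upper bound in (S.2) tends to zero. Dominated convergence now shows that $g(j,S,k)$ converges. It also gives convergence of $v(j,S)$ and of the covariance between the squared residual and $H(\mathbf x_S)$.

There are finitely many queries, so (a)–(c) persist for small $\theta$. Nodes $l\ne0$ with the same $e_l$ still have the same noise distribution. If all $e_l$ vanish, every noise variance is arbitrarily close to 1. Rescaling $x_0$ by a factor arbitrarily close to 1 then makes the variances equal and preserves (a)–(c). Finally, center all variables and noise terms, which changes none of the summaries. ∎

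### S4. Proof of Theorem 2

We may assume that $\tau<1/8$. We draw the layers at random and use the following lemma.

**Lemma S1.** *Let a model and its oracle be drawn from a finite family, and let $\mathcal F_0\subset\dots\subset\mathcal F_R$ be $\sigma$-fields. Suppose that the answers for $S=\emptyset$ are not random, and that the following conditions hold.*

*(1) For each $r<R$ and each nonempty $S$, there is an event $E_{r,S}$ with $P(E_{r,S}\mid\mathcal F_r)\le2^{-w}$. Outside this event, the answers to all queries $(j,S)$ agree with $\mathcal F_{r+1}$-measurable substitute answers.*

*(2) Given $\mathcal F_R$, every value of the required output has probability at most $2^{-w}$.*

*Then an algorithm with at most $R$ rounds and $B$ predictor sets succeeds with probability at most $(B+1)2^{-w}$.*

**Proof.** Fix the random seed of the algorithm. We may assume that it requests and stores the answers for all responses when it first uses a set, and that it respects both budgets on any sequence of answers.

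Run it with the substitute answers. By induction, the sets first used in round $r+1$ are $\mathcal F_r$-measurable, and the output is $\mathcal F_R$-measurable. By (1) and a union bound, the probability that $E_{r,S}$ occurs for some $r$ and some set first used in round $r+1$ is at most $B2^{-w}$. Otherwise this run coincides with the true run. By (2), its output is correct with probability at most $2^{-w}$. ∎

A bound on the average success probability gives a model in the family that satisfies the same bound. It remains to check (1) and (2) for each type. The answers for $S=\emptyset$ are fixed in both examples.

We use two elementary facts about a uniform $w$-subset of a set $H$. It lies inside a given set of at most $|H|/2$ elements with probability at most $2^{-w}$. If $|H|\ge2w$, it has at least $2^w$ possible values.

**Type G.** Use Example 2 with $R=T-4$. Choose $A_1,\dots,A_{T-4}$ uniformly, and independently choose the member of each pair that enters $A_{T-3}$ by a fair coin. Let $\mathcal F_r=\sigma(A_1,\dots,A_r)$.

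If $S$ is small, let $E_{r,S}=\{S\supset S_{r+2}\}$. This event requires $S\supset S_{r+1}$. In that case the set $H=C\setminus S_{r+1}$ satisfies
$$|S\cap H|\le|C|/2-rw\le|H|/2 .$$
Given $\mathcal F_r$, the layer $A_{r+1}$ is a uniform $w$-subset of $H$, so the event has conditional probability at most $2^{-w}$.

Every $j\notin S_{r+2}$ has $S_{r+2}\subset U_j\subset\mathrm{pa}_j$, since $r+2\le T-3$. Outside $E_{r,S}$, these responses receive the default answer by (5.2). For $j\in A_t$ with $t\le r+1$, the answer is determined by $S_t$ and $S_{t+1}$, which are $\mathcal F_{r+1}$-measurable.

If $S$ is large, let $E_{r,S}$ be the event that the guards in $S$ are exactly those of $A_{T-3}$. Its conditional probability is at most $2^{-w}$. A large set meets $A_{T-2}$, so it is not aligned with any node of $A_1,\dots,A_{T-4}$. Outside $E_{r,S}$, it is not aligned with any node of $A_{T-2}$ either. By (5.2), all responses $j\ne0$ receive the default answer.

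This proves (1). Given $\mathcal F_R$, the set of sinks $A_{T-1}$ is uniform over $2^w$ values. This proves (2), both for the layers and for the set of sinks.

**Type V.** Use Example 1 with $R=T-3$. Choose the partition uniformly, with $|A_1|=\dots=|A_{T-2}|=w$, and let $\mathcal F_r=\sigma(A_1,\dots,A_r)$. The set $S_{T-1}$ is small, so $F_j(S)=1$ for every large $S$ and every $j\neq 0$. Take $E_{r,S}=\emptyset$ for such sets.

For small $S$, take $E_{r,S}=\{S\supset S_{r+2}\}$. The calculation above, with $V\setminus\{0\}$ in place of $C$, bounds its conditional probability by $2^{-w}$. Outside this event, (5.1) shows that only responses in $S_{r+2}$ can receive a nondefault answer, and those answers are $\mathcal F_{r+1}$-measurable. Given $\mathcal F_R$, the layer $A_{T-2}$ is a uniform $w$-subset of at least $2w$ nodes, which proves (2).

**Type I.** Use Example 1 with $R=R_{\mathrm I}-1$, so that $2R\le T-3$. Choose the partition uniformly, giving size $w$ to each of $A_1,\dots,A_{T-1}$ except $A_{R+2}$, which takes the remaining nodes. Let $\mathcal F_r$ be generated by the first $r$ and the last $r$ of these layers. Let $H_r$ be the union of the others, so that $|H_r|=p-1-2rw$. For $r<R$, each of $A_{r+1}$ and $A_{T-1-r}$ is a uniform $w$-subset of $H_r$ given $\mathcal F_r$.

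If $S$ is small, let $E_{r,S}=\{S\supset S_{r+2}\}$. When $S\supset S_{r+1}$, we have
$$|S\cap H_r|\le(p-1)/2-rw=|H_r|/2 .$$
The event therefore has conditional probability at most $2^{-w}$. Outside it, (5.1) can hold only for $t\le r+1$.

If $S$ is large, let $E_{r,S}=\{S\subset S_{T-1-r}\}$. This event requires that $S$ avoid the last $r$ layers, and then
$$|S\cap H_r|>(p-1)/2-rw=|H_r|/2 .$$
It also requires $A_{T-1-r}\subset H_r\setminus S$, which has conditional probability at most $2^{-w}$. Outside it, (5.1) can hold only for $t\ge T-1-r$.

In both cases, $S_t$ and $S_{t+1}$ are $\mathcal F_{r+1}$-measurable for all the indicated $t$. These sets determine the nondefault answers, which proves (1). Finally, given $\mathcal F_R$, the layer $A_{R+1}$ is a uniform $w$-subset of $H_R\supset A_{R+1}\cup A_{R+2}$. This proves (2). ∎
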